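# *Is There Always a Magic Word?* The Control Capacity of Transformer Prompting

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model is output controllable if, for any imposed text and any desired continuation, some prompt makes greedy decoding produce that continuation. Bhargava et al. introduced this notion and bounded the reachable set of one attention head. We determine which deep transformer architectures can be controllable, for discrete prompts of unlimited length and in exact arithmetic. Without positional encoding, almost every transformer reaches only $e^{o(r)}$ outputs of length $r$. With rotary encoding, almost every transformer of width $d$ reaches at most $(d+1)^{r+o(r)}$, and this bound is sharp. At depth at least two and standard MLP width, the controllable weights have positive measure exactly when the encoding is rotary and the vocabulary has at most $d+1$ tokens. We also prove a scaling law. Under a mild margin requirement, $k$ prompt tokens control at most $O((\log k)^p)$ output tokens, where $p$ is the number of rotary frequencies, and the exponent $p$ is attained.

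## 1 Introduction

Prompting is the only way in which most users can act on a language model, so it is natural to ask what a prompt can and cannot make the model say. Bhargava, Witkowski, Looi and Thomson [1] posed this as a problem of control. A prompt $\mathbf u$ is placed before an imposed text $\mathbf x_0$, the model decodes greedily, and one asks whether every output $\mathbf y$ can be obtained.

Their experiments found short prompts for many single-token targets. Their theorem excludes certain outputs of one attention head under a bound on the prompt length. They left deep networks and multi-token outputs open, and they asked for scaling laws.

Three features make the full question difficult:

1. **Unlimited prompts:** There are infinitely many prompts, so counting them gives no bound on the outputs.
2. **Exact decoding:** Greedy decoding responds to arbitrarily small differences between logits, so two close internal states may produce different texts.
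3. **Discrete inputs:** The controller chooses tokens, and cannot write chosen vectors into the network.

### 1.1 Contribution

We define the *control capacity* $\mathcal C$ as the exponential growth rate of the reachable set (Section 3). Let $V$ be the vocabulary size and $d$ the width. For architectures with at least two layers and standard MLP width, Theorem 4.2 gives the following classification.

| Positional encoding | Largest capacity, ignoring null sets of weights | Controllable on a set of positive measure? |
|---|---|---|
| None | $0$ | Never |
| Rotary | $\log\min(V,d+1)$ | Exactly when $V\le d+1$ |

The upper bounds hold at every depth. They need no bound on prompt length and no assumption on precision or margin. Each part of the classification comes from a criterion that applies to an individual model (Section 4.3).

Section 5 determines the cost of control for prompts that keep a small margin. The $k$-$\epsilon$ curve for $r$-token targets passes from $\epsilon=0$ to $\epsilon\to1$ at $r=(\log k)^{p+o(1)}$.

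## 2 Related Work

**Control Theory for LLMs:** We use the definitions of [1]. Soatto et al. [2] study a sliding-window model and its controllability over meaningful sentences. Cheng et al. [3] estimate controllable sets from samples.

**Limits of Prompting:** The closest work is by Meyer et al. [4], building on [5]. They show that the fraction of accessible outputs decays exponentially, even for soft prompts. For prompts of unlimited length they assume finite precision, in the main version by taking the model to be constant on finitely many Wasserstein cells. For discrete prompts, we prove exponential decay with no such assumption in the cases where controllability fails in the table above. In the remaining case we show that the conclusion is false in exact arithmetic on an open set of weights.

Pasten et al. [6] restrict the sequences that can be predicted with a fixed margin. Yu et al. [7] show that prompts of polynomial length cannot meet a fixed loss on all tasks. Our estimate (3) is a form of the attention dilution studied in [6, 7, 8].

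**Universality of Prompting:** Specially constructed transformers are universal under soft prompts [9, 10] and Turing complete under discrete prompts [11]. Petrov et al. [10] treat attention to a prefix as a convolution, as we do in Appendix D. Ma et al. [12] found that positional encoding decides whether a one-layer transformer with a finite vocabulary can approximate functions in context. Our dichotomy has a similar form, but concerns exact generation at arbitrary depth.

**Borrowed Tools:** The bound $d+1$ comes from the low rank of the readout, known as the softmax bottleneck [13]. Representing a context by measures is standard [14], and averages over rotary phases appear in [15]. Appendix C uses a discrete Chen–Fliess expansion [16], Furstenberg's correspondence principle [17] and Kac's formula [18].

## 3 Control Capacity for LLMs

**Language Model Notation:** The vocabulary is $\mathcal V$, with $V=|\mathcal V|\ge2$. Bold letters denote token sequences, $+$ denotes concatenation, and $\mathbf y_{\le t}$ is the prefix of length $t$. The logits after a nonempty context $\mathbf x$ are $z(\mathbf x)\in\mathbb R^{\mathcal V}$. Greedy decoding appends the token with the largest logit, breaking ties in a fixed order.

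**Definition 3.1 (Output Controllability [1]).** The reachable set $\mathcal R_y(\mathbf x_0)$ consists of all $\mathbf y$ such that, for some $\mathbf u\in\mathcal V^*$, greedy decoding from $\mathbf u+\mathbf x_0$ begins with $\mathbf y$. The model is *output controllable* if $\mathcal R_y(\mathbf x_0)=\mathcal V^*$ for every $\mathbf x_0$.

Let $\mathcal R_r$ be the set of outputs of length $r$ that are reachable from at least one $\mathbf x_0$. Any contiguous part of an output is itself an output, since the preceding tokens can be moved into the context. Hence $|\mathcal R_{r+s}|\le|\mathcal R_r||\mathcal R_s|$, and the following limit exists.

**Definition 3.2 (Control Capacity).** $\mathcal C=\lim_{r\to\infty}\frac1r\log|\mathcal R_r|$.

A controllable model has $\mathcal C=\log V$. In the $k$-$\epsilon$ terminology of [1], $\epsilon$ is the probability that a target cannot be reached with at most $k$ prompt tokens. For uniformly random targets of length $r$,
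$$\epsilon\ge1-e^{-r(\log V-\mathcal C-o(1))}\qquad\text{for every }k.$$
By the Shannon–McMillan–Breiman theorem, $\epsilon\to1$ uniformly in $k$ for every stationary ergodic source of targets whose entropy rate exceeds $\mathcal C$.

## 4 The Prompt Control Theorem

### 4.1 Preliminaries

**Definition 4.1 (Transformer).** An architecture has width $d$, depth $L$, at least one head per layer, MLP width $d_{\rm ff}$, and a frequency vector $\omega\in\mathbb R^p$. Let $N(x)=x/\sqrt{\varepsilon_0+\|x\|^2/d}$, with $\varepsilon_0>0$ fixed. Let $R(\theta)$ rotate the $j$-th coordinate plane of $\mathbb R^{2p}$ by the angle $\theta_j$.

A token $a$ enters as an embedding $e_a\in\mathbb R^d$. Each head applies linear maps to $N(x_n)$, where $x_n$ is the residual vector at position $n$. This gives a query and key $q_n,\kappa_n\in\mathbb R^{2p}$ and a value $v_n\in\mathbb R^d$. The head outputs
$$o_n=\frac{\sum_{j\le n}\exp\big(R(n\omega)q_n\cdot R(j\omega)\kappa_j\big)\,v_j}{\sum_{j\le n}\exp\big(R(n\omega)q_n\cdot R(j\omega)\kappa_j\big)}.\tag{1}$$
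A layer adds its head outputs to $x_n$ and then applies $x\mapsto x+W_2\sigma(W_1N(x)+b_1)+b_2$, where $\sigma$ is GELU or SiLU. The logits are $WN(x)+\beta$ at the last position. The *weights* are all the embeddings, matrices and biases.

The architecture is *position-free* if $\omega=0$. It is *rotary* if the $\omega_j$ are distinct and positive, and $m\cdot\omega\in2\pi\mathbb Z$ implies $m\cdot\omega=0$ for $m\in\mathbb Z^p$. The usual frequencies $\omega_j=10000^{-(j-1)/p}$ [20] qualify, because they are algebraic and $\pi$ is not. We consider only these two cases. "Almost every" refers to Lebesgue measure.

### 4.2 The theorem and its motivation

Most long outputs need long prompts. After a long prompt, each new token barely changes what the attention heads see. The model can keep a choice among several next tokens only if their logits are nearly tied. Capacity therefore depends on how many logits can tie, and on whether the prompt can break the tie differently at each step.

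**Theorem 4.2 (Prompt Control Theorem, proved in Appendices B–E).** *Fix an architecture.*

*(a) For almost all weights, $\mathcal C\le\log\min(V,d+1)$.*

*(b) If the architecture is position-free, then $\mathcal C=0$ for almost all weights.*

*(c) Suppose it is rotary, with $L\ge2$, $d\ge2$ and $d_{\rm ff}\ge2d$. Then $\mathcal C\ge\log\min(V,d+1)$ on a nonempty open set of weights. If $V\le d+1$, every model in this open set is output controllable.*

**Remark 4.3.** Parts (a) and (b) hold for almost every $\beta$, whatever the other weights are. Part (c) cannot hold for almost all weights, since one very large entry of $\beta$ forces $\mathcal C=0$.

### 4.3 Criteria for a given model

Let $\mathcal Z$ be the compact set of limits of $z(\mathbf x_j)$ along sequences with $|\mathbf x_j|\to\infty$. The *tie number* $\tau$ is the largest number of maximal entries of a vector in $\mathcal Z$.

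**Theorem 4.4 (Tie Bound, proved in Appendix B).** *Every transformer has $\mathcal C\le\log\tau$. If $\mathcal C=\log V$, there are prompts $\mathbf u_j$ such that, for every nonempty $\mathbf w$, the next-token distribution after $\mathbf u_j+\mathbf w$ tends to the uniform distribution.*

**Theorem 4.5 (Periodic Test, proved in Appendix C).** *In a position-free transformer, $\lim_n z(\mathbf v^n+a)$ exists for every nonempty word $\mathbf v$ and token $a$, where $\mathbf v^n$ is $n$ copies of $\mathbf v$. If each of these limits has distinct entries, then $\mathcal C=0$.*

The sufficient condition uses random prompts. A *block prompt* $\alpha$ is a finite list of vectors $\alpha^j\in(0,\infty)^{\mathcal V}$ whose entries have total sum $1$. Block $j$ fills a fraction $\|\alpha^j\|_1$ of the prompt with independent tokens of law $\alpha^j/\|\alpha^j\|_1$.

As the prompt grows, the computation at a following token $a$ converges in probability (Lemma D.1). Write $Z_\alpha(a)$ for the limiting logits, and $q_{ai},\kappa_{ai},v_{ai},o_{ai}$ for the limiting quantities in head $i$. The index $i$ runs over the heads of all layers. Let $J_{ai}$ be the derivative of the logits with respect to the output of head $i$.

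For $A\subseteq\mathcal V$, let $\Pi$ restrict a logit vector to $A$, modulo constant vectors. We say that $\alpha$ *balances* $A$ if $\arg\max Z_\alpha(a)=A$ for every $a\in A$. Consider three conditions:

- **(R1)** The map $\alpha\mapsto(\Pi Z_\alpha(a))_{a\in A}$ has surjective derivative at $\alpha$.
- **(R2)** For each $a\in A$, the vectors $\Pi J_{ai}(v_{ci}-o_{ai})$, over all heads $i$ and tokens $c$, span the range of $\Pi$.
- **(R3)** All planar components $q_{ai}^{(j)},\kappa_{ci}^{(j)}$ are nonzero, and the numbers $\|q_{ai}^{(1)}\|\|\kappa_{ci}^{(1)}\|$ are distinct for distinct $(a,i,c)$.

**Theorem 4.6 (Rank Test, proved in Appendix D).** *In a rotary transformer, suppose $\alpha$ balances $A$ and satisfies (R2) and (R3). Then $A^*\subseteq\mathcal R_y(\mathbf x_0)$ whenever $\mathbf x_0$ is empty or ends in $A$. If (R1) also holds, then all sufficiently close weights admit such a block prompt.*

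**Proof Summary:** We encode the key-value cache as a point in a compact set of analytic functions. The tie bound follows from a finite cover of this set.

Without positions, the gap between two logits expands in the subword counts of the output. Truncated expansions have only polynomially many sign patterns, so positive capacity needs extremely accurate ties at a positive fraction of the steps. A recurrence argument turns these ties into the vanishing of all derivatives along a rational mixture of tokens. Analytic continuation then produces a tie on a periodic text.

With rotary positions, we start from a balancing prompt and make its token frequencies depend slightly on the rotary phase. Attention convolves this modulation with explicit kernels. Inverting the convolution selects the winner at each output position.

**Discussion of Theorem 4.2:** Part (b) implies that almost no position-free transformer can reproduce typical long texts from a source of positive entropy, however the text is encoded in the prompt. Part (c) shows that one network of fixed size can have a magic word for every text, and that this survives a perturbation of all its weights.

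The three criteria use only boundedness and analyticity of the layers. They therefore also cover LayerNorm, gated MLPs and parallel blocks. Theorem 4.4 applies to readouts without bias as well. If $\beta=0$ and any $d+1$ of the rows $(W_b,1)$ are independent, then $\mathcal C\le\log d$ unless long prompts can drive the final residual vector to zero.

## 5 A Scaling Law for the Cost of Control

Say that a nonempty prompt $\mathbf u$ reaches $\mathbf y$ *with margin* if each token of $\mathbf y$ beats all other logits by at least $|\mathbf u|^{-1/2}$. Fix $A\subseteq\mathcal V$ with $|A|\ge2$, and fix $\mathbf x_0$ ending in $A$. Let $\epsilon(k,r)$ be the fraction of $A^r$ that no prompt of length at most $k$ reaches from $\mathbf x_0$ with margin.

**Theorem 5.1 (Scaling Law, proved in Appendix F).**

*(a) For every transformer there is a constant $C$ such that $\epsilon(k,r)\to1$ as $k\to\infty$ with $r\ge C(\log k)^p$.*

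*(b) For almost every $\omega\in(0,\infty)^p$, the following holds. If some block prompt balances $A$ and satisfies (R2) and (R3), then for every $\delta>0$ and all large $k$,*
$$\epsilon(k,r)=0\qquad\text{whenever }r\le(\log k)^{p-\delta}.$$

Part (b) applies throughout the open set constructed for Theorem 4.2(c). There the controllable horizon is $(\log k)^{p+o(1)}$. Depth, width and vocabulary size do not affect the exponent.

## 6 Discussion

Control over long outputs requires both a tie among logits and a way to address individual output positions. The width limits the size of the tie, and rotary encoding supplies the addresses.

These results concern exact arithmetic and an unlimited context. Their constants may be very large. We have not evaluated the criteria on a trained model, and Theorem 5.1 does not explain the single-token curves measured in [1]. Several questions remain:

- **An Exact Test:** Theorem 4.4 is necessary for controllability and Theorem 4.6 is sufficient. Do the two conditions agree for almost all rotary weights?
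- **Control without Margin:** Can exponentially small margins reduce the prompt length to a polynomial in $r$?
- **Position-Free Growth:** What is the true size of the term $e^{o(r)}$?
- **Training:** What tie numbers do trained models have?

## Appendix A: The Cache as a State

**Notation:** Implied constants depend only on the model and, once it is fixed, on the block prompt. We write $\mathbf 1_c$ for the $c$-th coordinate vector. Let $\mathbb T$ be the closure of $\mathbb Z\omega$ in $(\mathbb R/2\pi\mathbb Z)^p$, with Haar probability measure $d\varphi$. It is also the closure of $\mathbb R\omega$, since the two groups are annihilated by the same characters. The sequence $n\omega$ is equidistributed in $\mathbb T$.

Since $N$ is bounded, all queries, keys and values have norm at most some $B$. Let $\mathcal H$ be the Hilbert space of tuples $F=(F_i)$, one per head, of square-integrable holomorphic maps from the ball $\{\xi\in\mathbb C^{2p}:\|\xi\|<B+1\}$ to $\mathbb C^{1+d}$. Let $\mathcal K\subset\mathcal H$ consist of the tuples
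$$F_i(\xi)=\int e^{\xi\cdot\kappa}(1,v)\,d\mu_i(\kappa,v),$$
where each $\mu_i$ is a probability measure on $\{\|\kappa\|,\|v\|\le B\}$. This set is convex and compact. The *cache* $F(\mathbf x)\in\mathcal K$ is obtained by taking $\mu_i$ to be the empirical measure of the pairs $(R(j\omega)\kappa_j,v_j)$ in head $i$.

Given $F\in\mathcal K$, $\eta\in[0,1]$, a token $a$ and a phase $\theta$, run the layers on $e_a$ as follows. In head $i$, compute $q,\kappa,v$ and set
$$E_i(\xi)=e^{\xi\cdot R(\theta)\kappa}(1,v),\qquad (S^0,S)=\big((1-\eta)F_i+\eta E_i\big)(R(\theta)q).$$
Use $S/S^0$ as the head output. This defines logits $Z(F,\eta;a,\theta)$ and an entry $E(F,\eta;a,\theta)\in\mathcal K$. We omit $\eta$ when it is zero.

The map $E$ is *triangular*: its components in a layer depend only on the components of $F$ in lower layers. By (1), with $n=|\mathbf x|$, $F=F(\mathbf x)$, $\eta=1/(n+1)$ and $\theta=(n+1)\omega$,
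$$z(\mathbf x+a)=Z(F,\eta;a,\theta),\qquad F(\mathbf x+a)=F+\eta\big(E(F,\eta;a,\theta)-F\big).\tag{2}$$

**Lemma A.1.** *The maps $Z$ and $E$ are holomorphic and bounded on a complex neighbourhood of fixed radius of $\mathcal K\times[0,1]\times(\mathbb R/2\pi\mathbb Z)^p$. They are also jointly analytic in these variables and the weights.*

*Proof.* Evaluation $(F,\xi)\mapsto F_i(\xi)$ is holomorphic, and so is $\kappa\mapsto e^{\xi\cdot\kappa}$ as a map into the function space. The functions $N$ and $\sigma$ are real analytic. On the stated set, $\|R(\theta)q\|\le B$ and $S^0\ge e^{-B^2}$. Each step of the computation is therefore holomorphic and bounded near each point. Compactness gives a uniform radius. For the last assertion, choose one $B$ that serves a neighbourhood of the given weights. ∎

Cauchy's estimates bound the first and second derivatives. Each new token moves the cache by $O(1/n)$, so
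$$z(\mathbf x+\mathbf w+a)=Z\big(F(\mathbf x);a,(n+|\mathbf w|+1)\omega\big)+O\big((|\mathbf w|+1)/n\big).\tag{3}$$

Let $\mathcal R_r^\infty$ be the set of words of length $r$ that are generated after arbitrarily long contexts.

**Lemma A.2.** *For every $r$, we have $\mathcal C\le\frac1r\log|\mathcal R_r^\infty|$.*

*Proof.* There is $n_0$ such that every word of length $r$ generated after at least $n_0$ tokens lies in $\mathcal R_r^\infty$. Hence $|\mathcal R_{n_0+jr}|\le V^{n_0}|\mathcal R_r^\infty|^j$. Let $j\to\infty$. ∎

We also use the standard count of faces in a hyperplane arrangement. For $n\ge D$, the number of sign vectors in $\{-,0,+\}^n$ taken by $n$ linear forms on $\mathbb R^D$ is at most
$$\sum_{i\le D}2^i\binom ni\le(2en/D)^D.\tag{4}$$

## Appendix B: The Tie Bound

*Proof of Theorem 4.4.* By compactness there is $\delta>0$ such that every vector in $\mathcal Z$ has at most $\tau$ entries within $\delta$ of its maximum.

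Let $\mathcal S$ be the compact set of limits of $(F(\mathbf x_j),|\mathbf x_j|\omega)$ with $|\mathbf x_j|\to\infty$. By (3), $Z(F;a,\theta+t\omega)\in\mathcal Z$ for all $(F,\theta)\in\mathcal S$, all $a$ and all $t\ge1$. These vectors are Lipschitz in $(F,\theta)$, uniformly in $t$. Choose a finite net $\mathcal S_0\subset\mathcal S$ that approximates them to within $\delta/4$ in each entry, for all $a$ and $t$ at once.

Suppose $\mathbf y\in\mathcal V^r$ is generated after a context $\mathbf x$ that is sufficiently long in terms of $r$. Then $(F(\mathbf x),|\mathbf x|\omega)$ is close to $\mathcal S$. By (3), some $(F,\theta)\in\mathcal S_0$ satisfies
$$\|z(\mathbf x+\mathbf y_{\le t})-Z(F;y_t,\theta+t\omega)\|_\infty\le\delta/2\qquad(1\le t<r).$$
Given this net point and $y_t$, there are at most $\tau$ choices for $y_{t+1}$. Thus $|\mathcal R_r^\infty|\le|\mathcal S_0|V\tau^{r-1}$, and Lemma A.2 gives $\mathcal C\le\log\tau$.

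Now suppose $\mathcal C=\log V$. Lemma A.2 gives $\mathcal R_r^\infty=\mathcal V^r$ for all $r$. Choose an infinite sequence $\mathbf y$ such that, for every pair $(a,b)$, the phases $t\omega$ with $(y_t,y_{t+1})=(a,b)$ are dense in $\mathbb T$. A uniformly random sequence has this property almost surely.

Let $\mathbf u_j$ generate $\mathbf y_{\le j}$, with $|\mathbf u_j|\ge j$. Pass to a subsequence on which $(F(\mathbf u_j),|\mathbf u_j|\omega)\to(F,\theta)$. By (3), $y_{t+1}$ maximizes $Z(F;y_t,\theta+t\omega)$ for every $t$. By density, every $b$ maximizes $Z(F;a,\varphi)$ for every $a$ and every $\varphi\in\mathbb T$. These vectors are therefore constant, and (3) gives the second assertion. ∎

*Proof of Theorem 4.2(a).* Every vector in $\mathcal Z$ has the form $Wh+\beta$. If $d+2$ entries tie, the restriction of $\beta$ to them lies in the span of the $d$ restricted columns of $W$ and a constant vector. This is a proper subspace of $\mathbb R^{d+2}$. Hence $\tau\le d+1$ for almost every $\beta$. ∎

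## Appendix C: Transformers without Positions

Here $\omega=0$, and we drop $\theta$. For a probability vector $\pi$ on $\mathcal V$, triangularity gives a unique $F_\pi\in\mathcal K$ with $F_\pi=\sum_c\pi_cE(F_\pi;c)$.

Suppose $\mathbf v$ has token frequencies $\pi$. Then $F(\mathbf v^n)\to F_\pi$, by induction on the layers, since a cache is the average of its entries. Thus $z(\mathbf v^n+a)\to Z(F_\pi;a)$.

A *gap* is a function $G(F,\eta)=Z_b(F,\eta;a)-Z_{b'}(F,\eta;a)$ with $b\ne b'$. The hypothesis of Theorem 4.5 says that
$$G(F_\pi,0)\ne0\quad\text{for every gap }G\text{ and every rational }\pi.\tag{5}$$
Since $F_\pi$ does not depend on $\beta$, condition (5) excludes only countably many hyperplanes of $\beta$. So Theorem 4.5 implies Theorem 4.2(b). We assume (5) for the rest of this appendix.

### C.1 Differences along words

Write $X=(F,\eta)$ and $X(\mathbf x)=(F(\mathbf x),1/(|\mathbf x|+1))$. By (2), appending $c$ acts as
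$$X\cdot c=\Big(F+\eta\big(E(F,\eta;c)-F\big),\ \frac\eta{1+\eta}\Big).$$
Put $D_{\mathbf v}H(X)=H(X\cdot\mathbf v)-H(X)$. Let $[\mathbf v]\in\mathbb Z^{\mathcal V}$ be the vector of token counts of $\mathbf v$. For $\nu\in\mathbb R^{\mathcal V}$, set $\bar\nu=\sum_c\nu_c$, and let $\mathcal L_\nu$ be differentiation along the vector field $\sum_c\nu_c(E(F;c)-F)$. Both are linear in $\nu$. Define the multilinear form
$$\Lambda_j(F;\nu^1,\dots,\nu^j)=\big(\mathcal L_{\nu^1}-(j-1)\bar\nu^1\big)\cdots\big(\mathcal L_{\nu^{j-1}}-\bar\nu^{j-1}\big)\mathcal L_{\nu^j}G(F,0),$$
with $\Lambda_0(F)=G(F,0)$.

**Lemma C.1.** *We have $D_{\mathbf v_1}\cdots D_{\mathbf v_j}G=\eta^jH$, where $H$ is holomorphic near $\mathcal K\times\{0\}$ and $H(F,0)=\Lambda_j(F;[\mathbf v_1],\dots,[\mathbf v_j])$.*

*Proof.* For holomorphic $H$,
$$D_{\mathbf v}(\eta^jH)=\eta^j\big[(1+|\mathbf v|\eta)^{-j}H(X\cdot\mathbf v)-H(X)\big].$$
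The bracket vanishes at $\eta=0$. Its $\eta$-derivative there is $(\mathcal L_{[\mathbf v]}-j|\mathbf v|)H(F,0)$. Induct on $j$. ∎

**Lemma C.2.** *For every $F\in\mathcal K$ and rational probability vector $\pi$, there is $j\ge0$ with $\Lambda_j(F;\pi,\dots,\pi)\ne0$.*

*Proof.* Suppose not. Falling factorials form a basis of the polynomials, so $\mathcal L_\pi^jG(F,0)=0$ for every $j$. Solve
$$F(t)=e^{-t}F+\int_0^te^{s-t}\sum_c\pi_cE(F(s);c)\,ds$$
one layer at a time. The solution stays in $\mathcal K$ by convexity. It tends to $F_\pi$, by induction on the layers. It is an integral curve of the holomorphic vector field defining $\mathcal L_\pi$, so it is analytic in $t$. All derivatives of $G(F(t),0)$ vanish at $t=0$. Hence this function is identically zero, and $G(F_\pi,0)=0$. This contradicts (5). ∎

### C.2 Accurate ties are rare

**Lemma C.3.** *For each gap $G$ and $\delta>0$ there is $J\ge1$ with the following property. If $n=|\mathbf x|\ge J^2$ and $\mathbf w\in\mathcal V^J$, then at most $\delta J$ indices $t\in\{1,\dots,J\}$ satisfy*
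$$|G(X(\mathbf x+\mathbf w_{\le t}))|\le n^{-J}.$$

*Proof.* Suppose there is a counterexample $(\mathbf x_J,\mathbf w_J)$ for every $J$. Mark the indices of $\mathbf w_J$ that satisfy the inequality. Pass to a subsequence on which $F(\mathbf x_J)\to F_*$ and the frequency of every finite marked pattern converges. Since $J/n\to0$, the states along $\mathbf w_J$ tend uniformly to $(F_*,0)$.

The limiting frequencies define a shift-invariant probability measure on $(\mathcal V\times\{0,1\})^{\mathbb Z}$. A mark has probability at least $\delta$ under it. Choose an ergodic component $\mu$, supported inside its support, under which marks have positive probability. Every finite pattern of positive $\mu$-measure occurs in the marked word $\mathbf w_J$ for all large $J$ in the subsequence.

*Step 1: repeated ties.* For an event $U$ depending on finitely many coordinates and a nonempty word $\mathbf v$, define the event
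$$U^{\mathbf v}=\{U\text{ occurs at times }0\text{ and }|\mathbf v|,\text{ and }w_1\cdots w_{|\mathbf v|}=\mathbf v\}.$$
If $|H|\le c$ at every occurrence of $U$ in $\mathbf w_J$, then $|D_{\mathbf v}H|\le2c$ at every occurrence of $U^{\mathbf v}$.

Let $U_0$ be the event that time $0$ is marked. Call $(\mathbf v_1,\dots,\mathbf v_j)$ *admissible* if $(\cdots(U_0^{\mathbf v_j})\cdots)^{\mathbf v_1}$ has positive measure. At an occurrence of this event in $\mathbf w_J$,
$$|D_{\mathbf v_1}\cdots D_{\mathbf v_j}G|\le2^jn^{-J},\qquad\eta\ge1/(3n).$$
Divide by $\eta^j$ and let $J\to\infty$. Lemma C.1 gives
$$\Lambda_j(F_*;[\mathbf v_1],\dots,[\mathbf v_j])=0\quad\text{for every admissible tuple, including the empty one.}\tag{6}$$

*Step 2: a rational direction.* Let $\pi_*$ be the law of one token under $\mu$. Let $Q$ be the smallest subspace of $\mathbb R^{\mathcal V}$ that contains $\pi_*$ and is spanned by rational vectors. Vectors in $Q$ vanish outside the support of $\pi_*$, and rational vectors are dense in $Q$. Normalizing one close to $\pi_*$ gives a rational probability vector $\pi\in Q$.

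Suppose $\mu(U)>0$, and let $\varrho$ be the first return time to $U$. Kac's formula for the ergodic measure $\mu$ states that
$$\int_U[w_1\cdots w_\varrho]\,d\mu=\pi_*.$$
Hence $\pi_*$ lies in the span of the integer vectors $[\mathbf v]$ with $\mu(U^{\mathbf v})>0$. This span contains $Q$, and so contains $\pi$.

*Step 3: multilinearity.* Fix an admissible $(\mathbf v_2,\dots,\mathbf v_j)$. By Step 2, $\pi$ is a linear combination of the vectors $[\mathbf v_1]$ that extend it admissibly. We may therefore replace $[\mathbf v_1]$ by $\pi$ in (6). Repeat with $\mathbf v_2,\dots,\mathbf v_j$ in turn. This gives $\Lambda_j(F_*;\pi,\dots,\pi)=0$ for every $j$, contradicting Lemma C.2. ∎

### C.3 Proof of Theorem 4.5

Fix $\delta>0$. Let $J_G$ be given by Lemma C.3, and put $J=\max_GJ_G$. Let $\binom{\mathbf w}{\mathbf s}$ count the occurrences of $\mathbf s$ as a subsequence of $\mathbf w$. Expanding $(1+D_{w_1})\cdots(1+D_{w_{|\mathbf w|}})G$ gives
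$$G(X\cdot\mathbf w)=\sum_{\mathbf s}\binom{\mathbf w}{\mathbf s}D_{s_1}\cdots D_{s_{|\mathbf s|}}G(X).$$
Take $X=X(\mathbf x)$ with $n=|\mathbf x|$, and let $P_G(\mathbf w)$ be the part of this sum with $|\mathbf s|\le J$. Put $\gamma=n^{-J-1/2}$. Fix $r$ and take $n$ sufficiently large. By Lemma C.1,
$$|G(X\cdot\mathbf w)-P_G(\mathbf w)|\le\gamma\quad(|\mathbf w|\le r),\qquad 2\gamma\le(n+r)^{-J}.$$

Label each pair $(G,\mathbf w)$ by $+$, $-$ or $0$, according as $P_G(\mathbf w)>\gamma$, $P_G(\mathbf w)<-\gamma$, or neither. The labels have three properties.

1. **A nonzero label is the sign of $G(X\cdot\mathbf w)$.** This follows from the error bound.
2. **Zero labels are rare.** For each $G$ and $\mathbf y\in\mathcal V^r$, at most $\delta r+J$ nonempty prefixes of $\mathbf y$ have label $0$. Indeed, such a prefix has $|G|\le(n+r)^{-J}$, and Lemma C.3 applies to consecutive windows of length $J_G$.
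3. **Only polynomially many labellings occur as $\mathbf x$ varies.** The integer vector $(\binom{\mathbf w}{\mathbf s})_{|\mathbf s|\le J}$ has fixed dimension and entries at most $r^J$, so it takes polynomially many values. The labels are determined by the signs of $P_G(\mathbf w)\pm\gamma$. These are linear forms in $\gamma$ and the coefficients of $P_G$, so (4) applies.

Suppose $\mathbf y$ is generated after $\mathbf x$. Then $y_{t+2}$ is determined by $y_{t+1}$ and the labels of $\mathbf y_{\le t}$, unless one of those labels is $0$. There are at most $V^3$ gaps. We can therefore reconstruct $\mathbf y$ from the labelling, its first two tokens, and a list of at most $V^3(\delta r+J)$ further tokens. Hence
$$\log|\mathcal R_r^\infty|\le V^3\delta r\log V+O_\delta(\log r).$$
Lemma A.2 gives $\mathcal C\le V^3\delta\log V$. Let $\delta\to0$. ∎

## Appendix D: Steering with Rotary Phases

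### D.1 Averaging

A *profile* $g(s,\varphi)$ is a probability vector on $\mathcal V$, defined for $s\in(0,1]$ and $\varphi\in\mathbb T$. We require it to be piecewise constant in $s$, with entries that are $1$-Lipschitz in $\varphi$. By triangularity, the equation
$$\Phi_g(s)=\frac1s\int_0^s\!\int_{\mathbb T}\sum_cg_c(s',\varphi)E(\Phi_g(s');c,\varphi)\,d\varphi\,ds'\tag{7}$$
has a unique solution in $\mathcal K$. It is constant on the first piece and has speed $O(1/s)$ afterwards.

Call $\omega$ *Diophantine* if, for some $c>0$,
$$\operatorname{dist}(m\cdot\omega,2\pi\mathbb Z)\ge c\|m\|^{-p-1}\quad(0\ne m\in\mathbb Z^p),$$
and $\operatorname{dist}(t\omega,2\pi\mathbb Z^p)\ge t^{-1/p-o(1)}$ as the integer $t\to\infty$. Almost every $\omega$ is Diophantine, by the Borel–Cantelli lemma. In that case $\mathbb T$ is the whole torus.

**Lemma D.1.** *Consider profiles with a bounded number of pieces, whose first piece has length bounded below. Draw the tokens $u_n\sim g(n/k,n\omega)$ independently for $n\le k$. Then, uniformly over these profiles,*
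$$\mathbb E\|F(\mathbf u)-\Phi_g(1)\|\le\rho(k),\qquad\rho(k)\to0.$$
*For Diophantine $\omega$, one may take $\rho(k)=O(k^{-c})$ with $c>0$.*

*Proof.* Let $\mathsf W(w)$ be the Wasserstein-1 distance between Haar measure and the empirical measure of $\omega,\dots,w\omega$. It tends to zero. In the Diophantine case, the $m$-th Fourier coefficient of the empirical measure is $O(\|m\|^{p+1}/w)$. Fejér approximation of Lipschitz functions then gives polynomial decay of $\mathsf W$.

The variables $Y_j=E(\Phi_g(j/k);u_j,j\omega)$ are independent and bounded in $\mathcal H$. Their average over $j\le n$ is within $O(n^{-1/2})$ of its mean, in expectation. To compute that mean, cut $\{1,\dots,n\}$ into windows of length $\lfloor\sqrt n\rfloor$. Only boundedly many windows are incomplete or meet a break of $g$. In each other window, $j/k$ varies by at most $n^{-1/2}$. Comparing with (7) gives
$$\mathbb E\Big\|\frac1n\sum_{j\le n}Y_j-\Phi_g(n/k)\Big\|=O(\rho_0(n)),\qquad\rho_0(n)=n^{-1/2}+\mathsf W(\lfloor\sqrt n\rfloor).$$

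Let $\mathsf e_\ell(n)$ be the expected norm of the layer-$\ell$ part of $F(\mathbf u_{\le n})-\Phi_g(n/k)$. Compare the $j$-th entry of the cache with $Y_j$. Lemma A.1 and triangularity give
$$\mathsf e_\ell(n)\le C\rho_0(n)+\frac Cn\sum_{j\le n}\Big(\frac1j+\sum_{\ell'<\ell}\mathsf e_{\ell'}(j)\Big).$$
Cesàro averaging preserves convergence to zero, and preserves bounds $O(n^{-c})$ with $c<1$. Induction on $\ell$ completes the proof. ∎

A block prompt $\alpha$ is a profile that does not depend on $\varphi$. Write $F_\alpha$ for its value of $\Phi_g(1)$. By induction on the layers, $F_\alpha(R(\theta)\xi)=F_\alpha(\xi)$ for all $\theta\in\mathbb T$. The residual vectors computed at $(F_\alpha;a,\theta)$ therefore do not depend on $\theta$. They give the quantities of Section 4.3.

These quantities are analytic in $\alpha$ and the weights. On the first block, $\Phi_g$ is a finite composition of analytic maps. On each later block, it solves an analytic differential equation.

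### D.2 Interpolation

For an index $\gamma=(a,i,c)$, define the kernel
$$K_\gamma(\varphi)=\exp\big(q_{ai}\cdot R(\varphi)\kappa_{ci}\big)=\exp\sum_{j=1}^p\operatorname{Re}(\zeta_{\gamma j}e^{\mathrm i\varphi_j}).$$
Here $|\zeta_{\gamma j}|=\|q_{ai}^{(j)}\|\|\kappa_{ci}^{(j)}\|$. By (R3), all $\zeta_{\gamma j}$ are nonzero and the $|\zeta_{\gamma1}|$ are distinct.

**Lemma D.2.** *There are numbers $\Gamma_r\ge1$ with the following property. Let $\theta_0\in\mathbb T$ and $\theta_t=\theta_0+t\omega$ for $0\le t<r$. For any data $w_{\gamma t}\in[-1,1]$, there is a real trigonometric polynomial $h$ with*
$$\int_{\mathbb T}h(\varphi)K_\gamma(\varphi-\theta_t)\,d\varphi=w_{\gamma t}\quad\text{for all }\gamma,t,\qquad\|h\|_{C^1}\le\Gamma_r.$$
*For Diophantine $\omega$, one may take $\log\Gamma_r\le r^{1/p+o(1)}$.*

*Proof.* By translation we may assume $\theta_0=0$.

*Existence.* Borel's theorem [19] says that if entire functions $f_1,\dots,f_n$ have nonconstant pairwise differences, then $e^{f_1},\dots,e^{f_n}$ are linearly independent. On the line $\varphi=s\omega$, the exponent of $K_\gamma(\varphi-\theta_t)$ is an exponential sum in $s$. Its coefficient at $e^{\mathrm i\omega_1s}$ is $\frac12\zeta_{\gamma1}e^{-\mathrm it\omega_1}$. These coefficients are distinct, because the $|\zeta_{\gamma1}|$ are distinct and $\omega_1/2\pi$ is irrational. So the translated kernels are linearly independent on $\mathbb T$. Trigonometric polynomials are dense, so the map from $h$ to its data is onto. Any linear right inverse gives a finite $\Gamma_r$.

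*Interpolation in one band.* Now let $\omega$ be Diophantine. The points $\theta_t$ are separated in the maximum norm by some $\Delta\ge r^{-1/p-o(1)}$. Let $\mathsf D$ be the Dirichlet kernel of degree $\lceil\pi/\Delta\rceil$, normalized by $\mathsf D(0)=1$. Then $|\mathsf D|\le1$ everywhere, and $|\mathsf D|\le1/2$ at distance at least $\Delta$ from $0$. Put
$$\mathsf Q(\varphi)=\prod_j\mathsf D(\varphi_j)^{\lceil\log_22r\rceil}.$$
Its degree $M$ in each variable satisfies $\log_22r\le M\le r^{1/p+o(1)}$, and its Fourier coefficients have $\ell^1$ norm $1$. The matrix $(\mathsf Q(\theta_t-\theta_{t'}))$ has unit diagonal and off-diagonal absolute row sums at most $1/2$.

Translates of $\mathsf Q$ therefore interpolate any $w\in\mathbb C^r$, linearly in $w$, with coefficient $\ell^1$ norm at most $2r\|w\|_\infty$. Multiplying by $e^{\mathrm in\varphi_1}$ gives the same conclusion with frequencies in any band $\|m-n\mathbf 1_1\|_\infty\le M$.

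*Separating the kernels.* Write $T_\gamma h=(\int h(\varphi)K_\gamma(\varphi-\theta_t)\,d\varphi)_t$. Then $T_\gamma e^{\mathrm im\cdot\varphi}=c_\gamma(m)(e^{\mathrm im\cdot\theta_t})_t$, where $|c_\gamma(m)|=\prod_jI_{|m_j|}(|\zeta_{\gamma j}|)$. The modified Bessel functions satisfy
$$\frac{(x/2)^n}{n!}\le I_n(x)\le e^x\frac{(x/2)^n}{n!}.$$
Put $\chi_\gamma=\log|\zeta_{\gamma1}|+\chi$, with the constant $\chi$ chosen so that every $\chi_\gamma\ge1$. Assign to $\gamma$ the band centred at $n_\gamma=\lceil\lambda M\chi_\gamma\rceil$, where $\lambda\ge1$ is a constant to be fixed.

Define $S_\gamma w$ by interpolating $w$ in this band and dividing each Fourier coefficient by $c_\gamma(m)$. Then $T_\gamma S_\gamma=I$. The factorials cancel in the ratio $c_\gamma(m)/c_{\gamma'}(m)$, so
$$\|T_\gamma S_{\gamma'}\|_{\infty\to\infty}\le\exp\big(\lambda M(\chi_\gamma-\chi_{\gamma'})\chi_{\gamma'}+CM\big),$$
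with $C$ independent of $\lambda$ and $r$. Set $s_\gamma=\exp(\lambda M\chi_\gamma^2/2)$. Then
$$\|s_\gamma^{-1}T_\gamma S_{\gamma'}s_{\gamma'}\|\le\exp\big(-\tfrac12\lambda M(\chi_\gamma-\chi_{\gamma'})^2+CM\big).$$
For large fixed $\lambda$, this block matrix is within $1/2$ of the identity. The interpolation problem therefore has a solution $h=\sum_\gamma s_\gamma S_\gamma w'_\gamma$ with $\|w'\|_\infty\le2$. All its frequencies are $O(M)$, so the Bessel lower bound gives $\|h\|_{C^1}\le\exp O(M\log(2M))$. Take the real part. ∎

### D.3 Proof of Theorem 4.6

If $\mathbf x_0$ is empty, end the prompt with a token of $A$ and treat that token as $\mathbf x_0$. So let $y_0\in A$ be the last token of $\mathbf x_0$. Fix $\mathbf y\in A^r$ and a prompt length $k$, and put $\theta_t=(k+|\mathbf x_0|+t)\omega$.

Let $\pi$ be the token law of the last block of $\alpha$. Take functions $f_c$ with $\sum_cf_c=0$ and $\|f_c\|_{C^1}\le\min_b\pi_b$. For small $\delta>0$, let $g$ be the profile obtained by replacing $\pi$ with $\pi+f(\varphi)$ on $(1-\delta,1]$. The two solutions of (7) agree up to time $1-\delta$, and both stay within $O(\delta)$ of $F_\alpha$ afterwards. Hence
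$$\Phi_g(1)=F_\alpha+\delta\sum_c\int f_c(\varphi)E(F_\alpha;c,\varphi)\,d\varphi+O(\delta^2).$$
Let $S^0_{ai}>0$ be the denominator of head $i$ at $(F_\alpha;a)$. Differentiating $S/S^0$ gives
$$Z(\Phi_g(1);a,\theta)=Z_\alpha(a)+\delta\sum_{i,c}\frac{J_{ai}(v_{ci}-o_{ai})}{S^0_{ai}}\int f_c(\varphi)K_{aic}(\varphi-\theta)\,d\varphi+O(\delta^2),\tag{8}$$
uniformly in $f$ and $\theta\in\mathbb T$.

By (R2), there are uniformly bounded numbers $w_{tic}$ with
$$\sum_{i,c}w_{tic}\frac{\Pi J_{y_ti}(v_{ci}-o_{y_ti})}{S^0_{y_ti}}=\Pi\mathbf 1_{y_{t+1}}\qquad(0\le t<r).$$
For each $c$, Lemma D.2 gives $h_c$ with $\|h_c\|_{C^1}=O(\Gamma_r)$ and the following data. Its integral against $K_{aic'}(\cdot-\theta_t)$ is $w_{tic}$ if $(a,c')=(y_t,c)$, and is zero otherwise.

Order $\mathcal V$ cyclically, and let $c^-$ be the predecessor of $c$. Put $f_c=\lambda(h_c-h_{c^-})$, where $\lambda=c_1/\Gamma_r$ and $c_1>0$ is a small constant. These functions meet the constraints on $f$. Since $\Pi Z_\alpha(y_t)=0$, equation (8) becomes
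$$\Pi Z(\Phi_g(1);y_t,\theta_t)=\delta\lambda\,\Pi\mathbf 1_{y_{t+1}}+O(\delta^2).$$
Take $\delta=c_2\lambda$ with $c_2>0$ small. Tokens outside $A$ stay below those of $A$ by a constant. So $y_{t+1}$ wins by at least $c_3\Gamma_r^{-2}$, for a constant $c_3>0$.

By Lemma D.1, some $\mathbf u\in\mathcal V^k$ has $\|F(\mathbf u)-\Phi_g(1)\|\le\rho(k)$. By (3), after $\mathbf u+\mathbf x_0+\mathbf y_{\le t}$ the token $y_{t+1}$ wins by at least
$$c_3\Gamma_r^{-2}-O\Big(\rho(k)+\frac{|\mathbf x_0|+r}k\Big).\tag{9}$$
This is positive for large $k$, so $\mathbf u$ generates $\mathbf y$.

Finally, assume (R1). For all nearby weights, the implicit function theorem gives a nearby $\alpha$ with $\Pi Z_\alpha(a)=0$ for every $a\in A$. The strict inequalities for tokens outside $A$ persist, and so do (R2) and (R3). ∎

## Appendix E: Proof of Theorem 4.2(c)

Let $n=\min(V-1,d)$, and name $n+1$ of the tokens $A=\{0,\dots,n\}$. By Theorem 4.6, it suffices to find weights and a block prompt that balances $A$ and satisfies (R1)–(R3).

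Let $P:\mathbb R^d\to\mathbb R^n$ keep the first $n$ coordinates. Let $x_a$ be the residual vector at $(F_\alpha;a)$ just before the last MLP. Let (R1′) and (R2′) be (R1) and (R2) with $Px_a$ in place of the projected logits. None of these objects involves the last MLP or the readout.

### E.1 An example satisfying (R1′)

Set all MLPs to zero. Set all value maps to zero, except for one head in each of the first two layers. Work in $\mathbb R^n\subseteq\mathbb R^d$. Take $e_c=\lambda\mathbf 1_c$ for $1\le c\le n$, with $\lambda$ large, and give every other token the embedding $0$. We may then treat all the other tokens as copies of token $0$.

The first head has zero queries, and its value map sends $N(e_c)$ to $\mathbf 1_c$. Let $\nu(s)\in(0,\infty)^{n+1}$ be the vector of normalized token counts up to time $s$. At time $s$ this head outputs
$$m(\nu)=(\nu_1,\dots,\nu_n)/(\nu_0+\dots+\nu_n).$$
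Block prompts correspond to polygonal paths $\nu$ from $0$ with strictly positive increments. Fix the endpoint $\nu(1)=\nu_*$, and put $m_*=m(\nu_*)$.

The second head has value $N(x)$. Its query and key both equal $(\ell\cdot N(x),0,\dots,0)$, for a vector $\ell\in\mathbb R^n$. Averaging over the phase gives $x_a=e_a+m_*+S_a/S^0_a$, where
$$(S^0_a,S_a)=\sum_{c=0}^n\int\psi_a\big(N(e_c+m(\nu))\big)\,d\nu_c,$$
$$\psi_a(x)=I_0(t_a\,\ell\cdot x)(1,x),\qquad t_a=\ell\cdot N(e_a+m_*).$$
It suffices to make $(S^0_a,S_a)_{a\in A}\in\mathbb R^{(n+1)^2}$ a submersion in the interior vertices of the path.

As $\lambda\to\infty$, $N(e_c+m)\to\sqrt d\,\mathbf 1_c$ in $C^1$ for $c\ge1$. In the limit these tokens contribute a constant. For a generic positive $\ell$, the limits of the $t_a$ are positive and distinct. Surjectivity is an open condition, so it suffices to treat the limit. Up to a constant, this is the line integral of
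$$\Omega=\psi(N(m(\nu)))\,d\nu_0,\qquad\psi=(\psi_a)_{a\in A}.$$

*No nonzero combination $w\cdot\Omega$ is closed on an open set.* If it were, its coefficient would be locally independent of $\nu_1,\dots,\nu_n$. Then $w\cdot\psi$ would be constant on an open subset of $\mathbb R^n$, and hence everywhere. But $w\cdot\psi=\sum_aI_0(t_a\,\ell\cdot x)A_a(x)$, with affine functions $A_a$ that are not all zero. Take the largest $t_a$ with $A_a\ne0$. Choose a ray from $0$ in the half-space $\ell\cdot x>0$ on which $A_a$ is not identically zero. Along this ray that term dominates the others and is unbounded, a contradiction.

Now consider polygonal paths $\mathfrak p$ from $\nu_*/2$ to $\nu_*$ with positive increments. Let $Y_{\mathfrak p}$ be the range of the derivative of $\int_{\mathfrak p}\Omega$ with respect to the interior vertices.

Suppose some $w\ne0$ annihilates every $Y_{\mathfrak p}$. Paths with a given number of vertices form a convex set, and paths can be subdivided. So $\int_{\mathfrak p}w\cdot\Omega$ does not depend on $\mathfrak p$. Comparing the two ways around a small parallelogram with positive sides shows that $w\cdot\Omega$ is closed on the open box between $\nu_*/2$ and $\nu_*$. This is impossible.

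Hence finitely many spaces $Y_{\mathfrak p_1},\dots,Y_{\mathfrak p_M}$ span $\mathbb R^{(n+1)^2}$. Follow the segment from $0$ to $2^{-M}\nu_*$, and then the paths $2^{1-M}\mathfrak p_M,\dots,2^{-1}\mathfrak p_2,\mathfrak p_1$. By homogeneity, the integral of $\Omega$ is a constant plus $\sum_j2^{1-j}\int_{\mathfrak p_j}\Omega$. Its derivative is onto, which proves (R1′).

### E.2 Meeting the conditions together

Keep the number of blocks from E.1. The pairs consisting of $\alpha$ and the weights before the last MLP form a connected analytic manifold. Consider four conditions on it: (R1′), (R2′), (R3), and distinctness of the $x_a$ for $a\in A$. Each says that some analytic function is nonzero. Each therefore holds on an open dense set once it holds at one point.

For (R2′), take zero MLPs and let only one head have a nonzero value map, equal to the identity. Place it in the first layer. The derivative of $x_a$ with respect to its output is the identity. Choose the embeddings so that the vectors $PN(e_c)$, $c\in A$, are affinely independent.

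For the last two conditions, take all value maps and MLPs to be zero. Let the first two coordinates of $N(e_a)$ be $s_a$ and $s'_a$. Let every planar component of $q_{ai}$ be $(\mu_is_a,0)$, and every planar component of $\kappa_{ci}$ be $(s'_c,0)$. For generic small positive parameters, the products $\mu_is_as'_c$ are distinct, and so are the vectors $x_a=e_a$.

Fix a point at which all four conditions hold.

### E.3 Creating the tie

The map $N$ is injective. Choose $w$ so that the $n+1$ numbers $w\cdot N(x_a)$ are distinct, and choose thresholds $t_1,\dots,t_n$ between consecutive values. Using $2n\le d_{\rm ff}$ neurons, form
$$\sigma\big(\lambda(w\cdot N(x)-t_j)+1\big)-\sigma\big(\lambda(w\cdot N(x)-t_j)\big),\qquad1\le j\le n.$$
At each $x_a$, as $\lambda\to\infty$, this tends to the indicator of $w\cdot N(x_a)>t_j$, and its gradient tends to zero. Together with the constant function, these functions have a matrix of values that tends to an invertible triangular matrix, after ordering the points. So bounded output weights make the last residual MLP send every $x_a$ exactly to $0$, with Jacobian tending to the identity.

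Choose the readout $z_0=0$, $z_b=N(x)_b$ for $1\le b\le n$, and $z_b=-1$ for $b\notin A$. Then $\alpha$ balances $A$. Since $DN(0)=\varepsilon_0^{-1/2}I$, conditions (R1′) and (R2′) give (R1) and (R2) for large $\lambda$. Condition (R3) is unchanged. ∎

## Appendix F: Proof of Theorem 5.1

*(a)* Prompts of length at most $r/(4\log_2V)$ reach at most $2^{1+r/4}$ targets. This is a vanishing fraction of $A^r$. Group the remaining prompts by $2^j\le|\mathbf u|<2^{j+1}$, so that $\log_2r-O(1)\le j\le\log_2k$.

By Lemma A.1, the functions
$$\theta\mapsto Z_b\big(F(\mathbf u);a,\theta+(|\mathbf u|+|\mathbf x_0|)\omega\big)$$
are uniformly bounded on a fixed complex strip. Their Fourier coefficients decay exponentially. They are therefore within $2^{-j}$ of real trigonometric polynomials $P_{ab}$ of degree $O(j)$. Together these polynomials have at most $D_j=C_1j^p$ real coefficients, for an integer constant $C_1$.

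Put $r_j=C_2D_j$, with a large integer constant $C_2$. Choose the constant $C$ in the theorem so that $r_j\le r$. During the first $r_j$ steps, the error in (3) is $O((|\mathbf x_0|+r_j)2^{-j})$. Both errors are negligible compared with the margin, which is at least $2^{-(j+1)/2}$.

The first $r_j$ tokens of an output reached with margin are thus determined by the signs of $P_{ab}(t\omega)-P_{ab'}(t\omega)$ for $0\le t<r_j$. These are at most $V^3r_j$ linear forms in the coefficients. By (4), the number of possible prefixes is at most
$$(2eV^3C_2)^{D_j}\le2^{r_j/2}$$
when $C_2$ is large. Since $|A|\ge2$, group $j$ reaches at most a fraction $2^{-r_j/2}$ of $A^r$. The sum over $j\ge\log_2r-O(1)$ tends to zero.

*(b)* Let $\omega$ be Diophantine and $r\le(\log k)^{p-\delta}$. Lemma D.2 gives $\Gamma_r=k^{o(1)}$, and Lemma D.1 gives $\rho(k)=O(k^{-c})$. The quantity (9) is then $k^{-o(1)}$, uniformly over $\mathbf y\in A^r$. It exceeds $k^{-1/2}$ for all large $k$. ∎

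## Glossary of Symbols

- $V,d,L,p$: vocabulary size, width, depth, number of rotary frequencies
- $k,r$: prompt length, output length
- $\mathcal C,\tau$: control capacity, tie number
- $F,\mathcal K$: cache, compact set containing all caches
- $Z,E$: logits and new cache entry, as functions of the cache
- $\alpha,A$: block prompt, set of tokens that it balances
- $\mathbb T,\Gamma_r$: group of rotary phases, cost of interpolating at $r$ positions
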